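# A Dichotomy for Bounded Temporal Operators over Sparse ABoxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal data such as patient records consist of a few time-stamped facts separated by long gaps. Borgwardt, Forkel and Kovtunova showed that reasoning over such data stays tractable if $\mathcal{ELH}_\bot$ is extended, on the left-hand side of inclusions, by a particular family of operators defined by positive metric temporal formulas. We ask which other operators could have been chosen. We answer this for all *bounded* operators, that is, those defined by positive formulas with finite intervals. Throughout, time is $\mathbb Z$, there are no temporal roles, time stamps are written in binary, and numbers inside operators are written in unary.

In the first part we show that, for every set of bounded operators, entailment of concept assertions is either P-complete or PSpace-complete in combined complexity. The first case occurs when the operators can generate only finitely many periodic patterns, and the second occurs otherwise. In the second part we show that this criterion is decidable for finite sets of operators. For sets of metric diamonds, metric boxes and convex diamonds, we reduce it to a sign condition on the interval endpoints.

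## 1 Introduction

An ontology lets a system derive facts that are not recorded in its data. For temporal data this is especially useful, because observations are sporadic and most of what holds between them has to be inferred. With binary time stamps, the gaps between observations can be exponentially long, so an efficient reasoner cannot visit them point by point.

Borgwardt, Forkel and Kovtunova (2019; 2022) designed a temporal extension of the description logic $\mathcal{ELH}_\bot$ for this situation. They regard a positive metric temporal formula as a function on sets of time points, and they admit a few such functions on the left-hand side of concept inclusions. Besides qualitative diamonds, these are the *convex diamonds*, which join two occurrences of a concept that are close enough. None of these operators creates a change inside a gap. Each gap can therefore be replaced by a representative time point, and entailment is in P. Their query answering procedure is built on this fact.

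The medical statements that motivate their work suggest further operators. Wearing a cast for eight weeks after a fracture calls for $\Diamond_{[-8,0]}$. Having had a disease for twelve months calls for $\Box_{[-12,0]}$. Having had more than two episodes in six months calls for counting. All of these create changes inside gaps, and recursive axioms can move such changes arbitrarily far. This raises the question: *which sets of operators can be admitted in the ontology without losing tractability?*

In the first part of this paper (Sections 3 and 4) we answer the question for every set $\mathfrak F$ of bounded operators, finite or infinite and of any arity. We work under the conventions stated in the abstract. What matters is which *clocks* $\mathfrak F$ has, meaning for which $q$ it can continue the residue classes modulo $q$ through a gap. With finitely many clocks, entailment is P-complete in combined complexity. With infinitely many, it is PSpace-complete (Theorem 13). The main difficulty is to exclude operators that generate few periodic patterns but still behave irregularly for exponentially long.

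In the second part (Section 5) we show that the criterion is decidable for finite $\mathfrak F$, and we evaluate it for the usual metric operators. For example, $\Diamond_{[-8,0]}$ and $\Box_{[-12,0]}$ are each tractable together with all convex diamonds, but their combination is PSpace-complete. It becomes tractable again if the box looks into the future. We also show that the criterion fails if the numbers in an infinite family of operators are written in binary.

## 2 Preliminaries

**Bounded operators.** All intervals are intervals of $\mathbb Z$. Consider the formulas
$$\varphi::=x_j\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\Diamond_I\varphi ,$$
where $I$ is a non-empty interval. Variables denote subsets of $\mathbb Z$, the connectives denote $\cap$ and $\cup$, and $\Diamond_IM=\{t\mid(t+I)\cap M\ne\emptyset\}$.

If all intervals in a formula are finite, we call the induced function $f$ a *bounded operator*. It is monotone and commutes with shifts. It also has a *radius* $\rho$, meaning that $t\in f(M_1,\dots,M_k)$ depends only on the sets $M_j\cap[t-\rho,t+\rho]$. Examples are $\Diamond_I$ and $\Box_IM=\{t\mid t+I\subseteq M\}$ for finite $I$, and the convex diamonds
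$$\Diamond^c_nM=\{t\mid j\le t\le k\text{ and }k-j<n\text{ for some }j,k\in M\}.$$
From now on, $\mathfrak F$ is a set of bounded operators. Its *mirror image* is obtained by reversing time.

**The logic $\mathcal{TEL}[\mathfrak F]$.** Concepts are given by
$$C::=A\mid\top\mid\bot\mid C\sqcap C\mid\exists r.C\mid f(C,\dots,C)\mid\Diamond_IC,$$
where $f\in\mathfrak F$ and $I$ is infinite. A knowledge base (KB) $\mathcal K$ is a finite set of concept inclusions $C\sqsubseteq D$ with $D$ free of temporal operators, role inclusions $r\sqsubseteq s$, and assertions $A(a,i)$ and $r(a,b,i)$ with $i\in\mathbb Z$.

A temporal interpretation consists of one ordinary interpretation for each time point, all over the same domain. Let $\tau(C,d)$ be the set of times at which $d$ belongs to $C$. Then $\tau(f(C_1,\dots,C_k),d)=f(\tau(C_1,d),\dots,\tau(C_k,d))$, and likewise for $\Diamond_I$. Inclusions must hold at all times. For $\mathfrak F=\{\Diamond^c_n\mid n\ge1\}$, this logic contains that of Borgwardt et al. (2022).

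*Entailment* is the problem of deciding $\mathcal K\models A(a,i)$, where $\mathcal K$ and $A(a,i)$ are both input. Time stamps are binary. Operators are written as formulas with unary numbers, and $\Box_I$ and $\Diamond^c_n$ may be used as abbreviations.

**Systems of inclusions.** A *system* over $\mathfrak F$ has variables $X_1,\dots,X_n$ ranging over subsets of $\mathbb Z$, and finitely many rules of the forms
$$X_i\supseteq K,\qquad X_i\supseteq f(X_{j_1},\dots,X_{j_k}),\qquad X_i\supseteq\Diamond_IX_j .$$
Here $K\subseteq\mathbb Z$ is a *constant*, $f\in\mathfrak F\cup\{\cap,\cup\}$, and $I$ is infinite. A rule of the third form must be the only rule for $X_i$. A system without such rules is *local*. Nested right-hand sides abbreviate several rules with fresh variables. The number $R\ge1$ always bounds the radii of the operators and the absolute values of the finite endpoints of the intervals $I$.

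Solutions are closed under intersection. The least solution is the union of the *stages* obtained by applying the rules finitely often, starting from empty sets. The same holds for a local system *restricted* to an interval, whose rules are imposed only at the time points of that interval.

We also view a tuple $X$ as a word with letters $X(t)=\{i\mid t\in X_i\}$, and we write $X\le Y$ for componentwise inclusion. The tuple $X$ is *$q$-periodic on* $J$ if $X(t)=X(t+q)$ whenever $t,t+q\in J$. Whether $X$ satisfies a local rule at $t$ depends only on the *window* $[t-R,t+R]$. This gives two facts about local systems.

- *Gluing.* Suppose $X$ and $Y$ agree on an interval of at least $2R$ points, $X$ satisfies the rules up to its last point, and $Y$ satisfies them from its first point on. Then following first $X$ and then $Y$ gives a solution.
- *Patterns.* A *$q$-stretch* of $X$ is an interval of $2R+2q$ points on which $X$ is $q$-periodic. Its *pattern* is the $q$-periodic tuple that agrees with $X$ there. If $X$ satisfies the rules on the stretch and the constants are $q$-periodic on it, then the pattern solves the system whose constants are continued periodically.

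A system whose constants are finite or equal to $\mathbb Z$ can be read as a KB with one individual and no roles. For the converse, we use the standard device of one prototype for each type of anonymous object.

**Lemma 1.** *From $\mathcal K$ and $A(a,i)$ one can compute in polynomial time a system over $\mathfrak F$, with constants that are singletons or $\mathbb Z$, and a variable whose least value contains $i$ iff $\mathcal K\models A(a,i)$.*

*Proof.* Assume that $a$ occurs in $\mathcal K$, and treat $\top$ and $\bot$ as concept names. Using fresh names, bring all concept inclusions into the forms $f(A_1,\dots,A_k)\sqsubseteq B$ (including conjunction), $\Diamond_IA\sqsubseteq B$, $A\sqsubseteq\exists r.B$ and $\exists r.A\sqsubseteq B$. Let $\sqsubseteq^*$ be the reflexive transitive closure of the role inclusions.

The *objects* are the individuals and a fresh $e_B$ for each concept name $B$. We use variables $X_{A,e}$ and, for all objects $e$, the following rules:

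1. $X_{\top,e}\supseteq\mathbb Z$, $X_{B,e_B}\supseteq\{0\}$, and $X_{B,b}\supseteq\{j\}$ for each assertion $B(b,j)$.
2. $X_{B,e}\supseteq f(X_{A_1,e},\dots,X_{A_k,e})$ and $X_{B,e}\supseteq\Diamond_IX_{A,e}$ for the corresponding inclusions.
3. $X_{B,b}\supseteq X_{A,b'}\cap\{j\}$ for $\exists s.A\sqsubseteq B$ and $r(b,b',j)$ with $r\sqsubseteq^*s$.
4. $X_{B',e}\supseteq X_{A,e}\cap\Diamond_{\mathbb Z}(X_{A',e_B}\cap\{0\})$ for $A\sqsubseteq\exists r.B$ and $\exists s.A'\sqsubseteq B'$ with $r\sqsubseteq^*s$.
5. $X_{\bot,e}\supseteq X_{A,e}\cap\Diamond_{\mathbb Z}X_{\bot,e_B}$ for $A\sqsubseteq\exists r.B$.

The output variable for the query $A(a,i)$ is the union of $X_{A,a}$ and the sets $\Diamond_{\mathbb Z}X_{\bot,b}$ for all individuals $b$.

Every model of $\mathcal K$ yields a solution. Put $X_{A,b}=\tau(A,b)$, and let $X_{A,e_B}$ be the intersection of all sets $\tau(A,d)-j$ with $j\in\tau(B,d)$. Rules 1–3 hold by monotonicity and shift invariance. For rule 4, note that $0\in X_{A',e_B}$ means that the model satisfies $B\sqsubseteq A'$. For rule 5, note that $X_{\bot,e_B}\neq\emptyset$ means that $B$ is always empty. This proves soundness.

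Conversely, suppose that $X_{\bot,b}=\emptyset$ for all individuals $b$ in the least solution. We build a model from shifted copies of the objects. Start with the individuals and their role assertions, closed under $\sqsubseteq^*$. Whenever an element is in $A$ at time $t$ and $A\sqsubseteq\exists r.B$ is in $\mathcal K$, add a new copy of $e_B$ shifted by $t$. Connect it to that element at time $t$ only, by all $s$ with $r\sqsubseteq^*s$. By rule 5, no element is ever in $\bot$. By rules 1–4, the result is a model, and in it $\tau(A,a)=X_{A,a}$. ∎

## 3 Clocks

**Example 2.** A weekly medication is described by $w(\mathrm{DoseDue})\sqsubseteq\mathrm{DoseDue}$, where $w(M)=M\cup(M+7)$. One assertion now entails a pattern of period 7 throughout all later gaps, so one representative per gap no longer suffices. Seven concept names of this kind tell the day of the week at every later time, and other axioms can use this information to build further patterns. ∎

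The following definition captures this process. A *$p$-term* is built from variables and $p$-periodic subsets of $\mathbb Z$ using $\cap$, $\cup$ and operators from $\mathfrak F$. Terms are monotone and have a radius. We write $T^{+r}$ for $T$ with all constants shifted by $r$, so that $T^{+r}(\vec M+r)=T(\vec M)+r$.

For a given $q\geq1$, let $Q_r=r+q\mathbb Z$ and $Q=(Q_0,\dots,Q_{q-1})$. Let $Q^-$ and $Q^+$ be the restrictions of $Q$ to the negative and to the positive numbers.

**Definition 3 (Clock).** Let $q$ be a positive multiple of $p$. We write $p\to_{\mathsf r}q$ if there is a $p$-term $T$ with
$$T(Q)=Q_0\quad\text{and}\quad0\in T(Q^-).$$
We write $p\to_{\mathsf l}q$ if the same holds with $Q^+$ in place of $Q^-$. The *clocks* of $\mathfrak F$ are the numbers reachable from $1$ along $\to_{\mathsf r}$ and $\to_{\mathsf l}$. The set $\mathfrak F$ is *tame* if it has finitely many clocks.

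Thus $T$ derives the next tick from the earlier ones and never derives a wrong tick. Mirroring $\mathfrak F$ exchanges the two arrows and preserves the clocks.

### 3.1 The Order of Time Points

Let $\mathcal L_p$ be the family of all sets $T(\{-1\},\dots,\{-k\})$, where $T$ is a $p$-term. It contains the $p$-periodic sets and the finite sets of negative numbers. It is closed under $\cap$, $\cup$, $\mathfrak F$ and shifts to the left.

As in Birkhoff's representation of distributive lattices, we describe this family by a preorder. Write $t\preceq s$ if every set in $\mathcal L_p$ that contains $t$ also contains $s$, and let ${\uparrow}t=\{s\mid t\preceq s\}$. We call $p$ *growing* if some finite set in $\mathcal L_p$ contains a non-negative number.

**Lemma 4.**

(a) *If $t\preceq s$, then $t+1\preceq s+1$ and $s\equiv t\pmod p$. If $t<0$, then ${\uparrow}t=\{t\}$.*

(b) *If $p$ is growing, there is $c\ge1$ such that ${\uparrow}t\in\mathcal L_p$ and ${\uparrow}t\subseteq[-c(t+1),t]$ for all $t\ge0$.*

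(c) *Either $\{0\}\in\mathcal L_p$, or $0\preceq-d$ for some $d>0$. In the first case, $p\to_{\mathsf r}q$ for all sufficiently large multiples $q$ of $p$. In the second case, $p\to_{\mathsf r}q$ implies that $q$ divides $d$.*

*Proof.* (a) is immediate from the listed properties of $\mathcal L_p$.

(b) After a left shift, some finite set $T(\{-1\},\dots,\{-k\})$ contains $0$. Let $\rho$ be the radius of $T$. The set $T(\vec\emptyset)$ is periodic and finite, hence empty. Put
$$G(x)=x\cup\bigcup_{0\le r<p}T^{+r}(x,\dots,x).$$
Then $G(M)\subseteq M+[-\rho,\rho]$, and $[u-k,u-1]\subseteq M$ implies $u\in G(M)$. So $G^{t+1}([-k,-1])$ contains $t$ and has diameter at most $c(t+1)$, where $c=k+2\rho$.

Shifting this set left until its maximum is $t$ proves the bound on ${\uparrow}t$. We obtain ${\uparrow}t$ itself by intersecting the shifted set with one member of $\mathcal L_p$ for each of its finitely many points outside ${\uparrow}t$.

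(c) If $p$ is growing, the alternative follows from (b) with $t=0$. Otherwise, let $0\in M=T(\{-1\},\dots,\{-k\})$. The set $M\setminus T(\vec\emptyset)$ is finite and lies in $\mathcal L_p$, so $0\in T(\vec\emptyset)$. Then $-p\in T(\vec\emptyset)\subseteq M$, which shows $0\preceq-p$.

Suppose $\{0\}=T(\{-1\},\dots,\{-k\})$, where $T$ has radius $\rho$, and let $q>k+2\rho$ be a multiple of $p$. An interval $[t-\rho,t+\rho]$ meets at most one block $[jq-k,jq-1]$, and this block alone produces $\{jq\}$. Hence $T(Q_{-1},\dots,Q_{-k})=Q_0$, and $0$ is produced from negative points. So $p\to_{\mathsf r}q$.

Suppose instead that $0\preceq-d$, and that $T$ of radius $\rho$ witnesses $p\to_{\mathsf r}q$. The set $T(Q\cap[-\rho,-1])$ lies in $\mathcal L_p$ and contains $0$, hence also $-d$. It is a subset of $Q_0$, so $q$ divides $d$. ∎

In Example 2 we have $1\to_{\mathsf r}7$. Both $w$ and its mirror image preserve the property that $t\in M$ and $t\ge0$ imply $t-7\in M$. Hence $0\preceq-7$ for $p\in\{1,7\}$ in both directions, and the clocks of $\{w\}$ are exactly $1$ and $7$.

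### 3.2 Long Clocks Are Intractable

We first show that every clock can be made to run for exponentially long.

**Lemma 5.** *Let $q$ be a clock. Given $L$ in binary, one can compute in polynomial time a local system with variables $Y_0,\dots,Y_{q-1}$ whose least solution satisfies $Q_r\cap[-L,L]\subseteq Y_r\subseteq Q_r$. Its constants are finite or $\mathbb Z$, and its operators come from a fixed finite subset of $\mathfrak F$.*

*Proof.* We use induction along the arrows. For $q=1$, take $Y_0\supseteq\mathbb Z$. Let $p\to_{\mathsf r}q$ be witnessed by $T$ of radius $\rho$; the other direction is symmetric. Take the system for $p$ and $L+\rho$, and add
$$Y_r\supseteq Q_r\cap[-L-\rho,-L-1],\qquad Y_r\supseteq T^{+r}(Y_r,\dots,Y_{r+q-1}).$$
Here indices are read modulo $q$, and each $p$-periodic constant is replaced by a union of the variables for $p$.

The full residue classes satisfy the new rules, which gives the upper bound. The lower bound follows by induction on $t=-L,\dots,L$ from $t\in T^{+t}(Q^-+t)$. ∎

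**Lemma 6.** *Let $f\in\mathfrak F$ have radius $\rho$ but not radius $0$, and let $q>2\rho$ be a clock. Then $\{0\}\in\mathcal L_q$ holds for $\mathfrak F$ or for its mirror image, so $\mathfrak F$ is not tame. Moreover, entailment is PSpace-hard, even with one individual, no roles and no infinite intervals.*

*Proof.* There are sets $K_1,\dots,K_k\subseteq[-\rho,\rho]$, an index $j$ and a non-zero $e\in[-\rho,\rho]$ such that $0\notin f(\vec K)$, but $0$ enters the value when $e$ is added to $K_j$. Consider the $q$-terms
$$S_r(x)=Q_r\cap f\big(K_1+Q_r,\dots,(K_j+Q_r)\cup x,\dots,K_k+Q_r\big).$$
Let $M\subseteq Q_{r+e}$ and $t\in Q_r$. Since $q>2\rho$, the interval $[t-\rho,t+\rho]$ meets $K_i+Q_r$ exactly in $K_i+t$, and it meets $M$ at most in $t+e$. Hence $S_r(M)=M-e$. In particular $S_0(\{e\})=\{0\}$, and the first claim follows by Lemma 4(c).

Composing $q$ such terms gives a term $S$ with $S(M)=M+\sigma$ for all $M\subseteq Q_0$, where $\sigma=-qe$. We now apply the usual Horn encoding of Turing machines (Chen and Lin 1993), with $S$ in place of a one-step shift.

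Take a deterministic machine that, on a given input, uses $m$ cells and halts within $N$ steps. Assume that it then repeats its last configuration, and that acceptance is shown by a letter $\mathit{acc}$ in cell 1. Use a variable $X_{j,\gamma}$ for each cell $j$ and each letter $\gamma$ of a configuration. Assert the initial configuration at time $0$. For the local transition function $\delta$, add
$$X_{j,\delta(\alpha,\beta,\gamma)}\supseteq S(X_{j-1,\alpha}\cap X_{j,\beta}\cap X_{j+1,\gamma}),$$
omitting the missing neighbour at the ends of the tape. The least solution holds the $u$-th configuration at time $u\sigma$, for all $u\geq0$, and nothing else.

Finally, replace the periodic constants by unions of the variables from Lemma 5, where $L$ is $N|\sigma|$ plus the radius of $S$. By monotonicity, no new facts appear. By locality, the first $N$ steps are still derived. So the machine accepts iff $N\sigma\in X_{1,\mathit{acc}}$. ∎

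If all operators in $\mathfrak F$ have radius $0$, then $0\in T(Q^\pm)$ implies $0\in T(\vec\emptyset)$, so $1$ is the only clock. Lemma 6 therefore applies to every set that is not tame.

## 4 Representative Time Points for Tame Operators

In this section, until Theorem 13, $\mathfrak F$ is tame and $p$ is its largest clock. The $O$-notation hides constants that depend only on $\mathfrak F$. We show that least solutions are $p$-periodic in every gap, except within polynomial distance of its ends.

The first lemma holds for arbitrary bounded operators. It says that a least solution has no irregular part that is cut off from the data.

**Lemma 7.** *Let $X$ be the least solution of a local system, possibly restricted to an interval $D$. Let $J$ be an interval, contained in $D$, on which all constants are $q$-periodic. If the $2R+2q$ points at each finite end of $J$ form a $q$-stretch, then $X$ is $q$-periodic on $J$.*

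*Proof.* Obtain $J'$ by removing $q$ points at each finite end of $J$. For $\varepsilon=\pm q$, let $X^\varepsilon(t)=X(t+\varepsilon)$ on $J'$ and $X^\varepsilon(t)=X(t)$ elsewhere. Then $X^\varepsilon$ agrees with $X$ on the $2R$ points at each finite end of $J'$.

So the window of $X^\varepsilon$ at $t$ is either that of $X$ at $t$, or it lies in $J'$ and is that of $X$ at $t+\varepsilon\in J$. In the second case the constants agree at $t$ and $t+\varepsilon$. Hence $X^\varepsilon$ is a solution, and $X(t)\subseteq X(t\pm q)$ for all $t\in J'$. This gives $X(t)=X(t+q)$ if $t,t+q\in J'$. Every other such pair in $J$ lies within one of the stretches. ∎

If the constants of a local system $\mathcal S$ are $p$-periodic on $[0,\infty)$, we write $\mathcal S^\circ$ for the system in which they are continued periodically to all of $\mathbb Z$.

**Lemma 8.** *Let $\mathcal S$ be such a system over $\mathfrak F$. Suppose that its least solution $Z$ agrees with a periodic tuple $P$ on $[e,\infty)$, where $e\ge0$.*

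(a) *Every solution of $\mathcal S^\circ$ that contains $P$ on $[e,e+2R)$ contains $P$ on $[e,\infty)$.*

(b) *$P$ is $p$-periodic.*

*Proof.* (a) The tuple $P$ solves $\mathcal S^\circ$. If $W$ is a solution as in the statement, then so is $W\cap P$, and it agrees with $Z$ on $[e,e+2R)$. Gluing $Z$ to $W\cap P$ gives a solution of $\mathcal S$, which must contain $Z$.

(b) Let $q$ be the least positive multiple of $p$ that is a period of $P$. Part (a) also holds for every larger $e$, and $P$ and $\mathcal S^\circ$ are invariant under shifts by $q$. Hence applying the rules of $\mathcal S^\circ$ to the negative part of $P$ eventually derives every point of $P$.

Each $P_i$ is a union of classes $Q_r$, and finitely many rounds of rule applications can be written as $p$-terms. We thus obtain $p$-terms $T_i$ with
$$T_i(Q)=P_i\quad\text{and}\quad P_i\cap[0,q)\subseteq T_i(Q^-).$$
For $u\in P_i\cap[0,q)$, put $T_{i,u}(x_0,\dots,x_{q-1})=T_i^{-u}(x_{-u},\dots,x_{q-1-u})$, with indices modulo $q$. Then $T_{i,u}(Q)=P_i-u$. Since $u\ge0$, we also have $0\in T_i(Q^-)-u\subseteq T_{i,u}(Q^-)$.

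Let $T$ be the intersection of $p\mathbb Z$ and all $T_{i,u}$. Then $0\in T(Q^-)$, and
$$T(Q)=\{t\in p\mathbb Z\mid P_i+t\subseteq P_i\text{ for all }i\}=q\mathbb Z .$$
So $q$ is a clock, and $q=p$ because $p$ is the largest one. ∎

The next lemma lets us follow a violation of the order $\preceq$ backwards through a derivation.

**Lemma 9.** *Let $p$ be growing, and let $f\in\mathfrak F\cup\{\cap,\cup\}$ have radius $R$. Suppose $t\preceq s$, $t\in f(\vec M)$ and $s\notin f(\vec N)$. Then there are $j$, $t'\in M_j$ and $s'\notin N_j$ with $t'\preceq s'$ and $|s'-s|\le R$.*

*Proof.* Let $M_j'$ be the union of the sets ${\uparrow}t'$ for $t'\in M_j\cap[t-R,t+R]$. By Lemma 4, $f(\vec M')\in\mathcal L_p$. This set contains $t$, and therefore $s$. Hence some $M'_j\cap[s-R,s+R]$ is not contained in $N_j$. ∎

We come to the main step, in which data enter a gap from the left only.

**Lemma 10.** *There is $h=O(nR)$ with the following property. Let $\mathcal S$ be a local system over $\mathfrak F$ with $n$ variables whose constants are $p$-periodic on $[0,b]$. Then the least solution $X$ of $\mathcal S$ restricted to $(-\infty,b]$ is $p$-periodic on $[h,b-h]$.*

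*Proof.* The constants are irrelevant beyond $b$, so we assume that they are $p$-periodic on $[0,\infty)$.

Suppose first that $p$ is not growing. Let $P$ be the least solution of $\mathcal S^\circ$. All its stages are $p$-periodic, so it is reached after $np$ stages. By locality, $P\le X$ on $[npR,b-npR]$.

For a rule $X_i\supseteq f(\vec X)$, the set $f(\vec P\cup[-R,-1])\setminus f(\vec P)$ is finite and lies in $\mathcal L_p$, so it contains only negative numbers. Hence adding all negative numbers to every $P_i$ gives a solution of $\mathcal S$. Thus $X\le P$ on $[0,\infty)$, and the claim follows.

From now on, let $p$ be growing, and take $c$ from Lemma 4(b). By tameness and Lemma 4(c), there is $d>0$ with $0\preceq-d$, and $d$ is a multiple of $p$. Put $\ell=(nd+1)(2R+2d)$. Let $v\ge0$ be least such that
$$X(t)\subseteq X(t-d)\quad\text{for all }t>v .$$
This number exists because $X$ is empty beyond $b$.

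*Step 1: if $b\ge v+2\ell$, then $X$ is $p$-periodic on $[v+\ell,b-\ell]$.*

Beyond $v$, each variable changes its value at most once along each residue class modulo $d$. So at most $nd$ points $t>v$ satisfy $X(t)\ne X(t-d)$. Consequently, both $(v,v+\ell]$ and $(b-\ell,b]$ contain a $d$-stretch. Let the first stretch begin at $e$ and have pattern $P$. By Lemma 7, $X$ agrees with $P$ from the first stretch to the second.

Let $Z$ be the least solution of the unrestricted system $\mathcal S$, so that $X\le Z$. Gluing $X$ to $P$ at the first stretch gives a solution of $\mathcal S$. Hence $Z=X$ up to the end of that stretch. Lemma 7, applied to $[e,\infty)$, shows that $Z=P$ from $e$ on. By Lemma 8(b), $P$ is $p$-periodic, which completes this step.

It remains to show that $v=O(nR)$. We may assume $v>0$.

*Step 2: tracing the irregularity at $v$ back to the data.*

Call a triple $(i,t,s)$ a *violation* if $t\in X_i$, $s\notin X_i$ and $t-v\preceq s-v$. By Lemma 4, every violation satisfies
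$$v\le t\le b,\qquad s<t,\qquad s\equiv t\pmod p,\qquad v-s\le c(t-v+1).\tag{1}$$
By the minimality of $v$, there is a violation $(i,v,v-d)$.

Consider a violation with $s\ge0$, and the rule that first put $t$ into $X_i$. It is not of the form $X_i\supseteq K$, because $K$ would also contain $s$. So it is of the form $X_i\supseteq f(\vec X)$, and $s\notin f(\vec X)$ since $s\le b$. Apply Lemma 9 to the preceding stage and to $X$, both shifted by $-v$. This gives a violation $(j,t',s')$ with $|s'-s|\le R$ in which $t'$ entered $X_j$ at an earlier stage.

We obtain a finite sequence of violations whose third component starts at $v-d$, changes by at most $R$ in each step, and ends below $0$.

Let $U=\bigcup_{t\ge0}{\uparrow}t$. This set depends only on $\mathfrak F$. The last violation shows that $U$ contains a number below $-v$. So if $U$ is bounded below, then $v=O(1)$.

*Step 3: if $U$ is not bounded below, then $v<6c\ell$.*

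Suppose $v\ge6c\ell$. The sequence contains a violation $(i,t,s)$ with $v/2-R\le s\le v/2$, and in particular $s\ge\ell$. By (1), we have $b\ge t\ge v+2\ell$. So $e$, $P$ and $Z$ from Step 1 are defined, and $s<v<e\le t$. It follows that
$$s\notin Z_i\qquad\text{and}\qquad s+p\mathbb Z=t+p\mathbb Z\subseteq P_i .$$

We first construct a solution of $\mathcal S^\circ$ that agrees with $P$ on $[e,\infty)$ but misses $s$. Put
$$Y(u)=\bigcap_{j\ge0}Z(u+jp).$$
As an intersection of shifts of $Z$, this tuple satisfies the rules of $\mathcal S^\circ$ at all $u\ge0$. It agrees with $P$ on $[e,\infty)$, and $Y(u)\subseteq Y(u+p)$ for all $u$. At most $np$ of these inclusions are strict, so $[0,\ell)$ contains a $p$-stretch of $Y$. Gluing the pattern of this stretch, on the left, to $Y$ gives a solution $W$ of $\mathcal S^\circ$ with
$$W=P\text{ on }[e,\infty),\qquad W(u)\subseteq W(u+p)\text{ for all }u,\qquad s\notin W_i .\tag{2}$$

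We now show that every such solution must contain $s$ after all. Let $m=e+2R$, and let $W'$ be the least solution of $\mathcal S^\circ$ that contains $P$ on $[e,m)$. Then $W'\le W$, and $W'$ contains $P$ on $[e,\infty)$ by Lemma 8(a). Every stage of $W'$, shifted by $-m$, consists of sets in $\mathcal L_p$. Hence $W'_i-m$ is upward closed under $\preceq$.

Since $U$ is not bounded below, Lemma 4(a) provides $t'\ge0$ and $s'$ with
$$t'\preceq s',\qquad s'+m\le s,\qquad s'+m\equiv s\pmod p .$$
Then $t'+m\in P_i\cap[e,\infty)\subseteq W'_i$, and so $s'+m\in W_i'\subseteq W_i$. The second statement of (2) gives $s\in W_i$, contradicting the third.

Thus $v=O(nR)$ in all cases. Any $h$ that bounds $v+2\ell$ works, because the claim is vacuous if $b<v+2\ell$. ∎

We choose $h$ large enough for the mirror image of $\mathfrak F$ as well. In an actual gap, a pattern that arrives from one end can enable a new pattern to leave from the other end. The next proof uses the fact that this can happen only $np$ times.

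**Lemma 11.** *There is $H=O(n^2R)$ with the following property. If the constants of a local system over $\mathfrak F$ are $p$-periodic on $[a,b]$, then its least solution $X$ is $p$-periodic on $[a+H,b-H]$.*

*Proof.* Put $H=(np+1)h+2R+p$ and $J_k=[a+kh,b-kh]$. We may assume that $J_{np+1}$ has at least $2R+p$ points. Let $P^k$ be the largest $p$-periodic tuple that is contained in $X$ on $J_k$. These tuples increase with $k$, so $P^k=P^{k+1}$ for some $k\le np$.

Add the rules $X_i\supseteq P_i^k\cap J_k$, which do not change $X$. Let $X'$ be the least solution restricted to $(-\infty,\max J_k]$, and let $X''$ be the least solution restricted to $[\min J_k,\infty)$.

By Lemma 10 and its mirror image, both are $p$-periodic on $J_{k+1}$. On this interval they lie between $P^k$ and $X$, so both equal $P^{k+1}=P^k$ there. Gluing $X'$ to $X''$ gives a solution of the whole system. Hence $X=P^k$ on $J_{k+1}$. ∎

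Now consider a system whose constants are finite unions of intervals with binary endpoints. A *gap* is a maximal interval that is contained in or disjoint from each constant.

**Lemma 12.** *There is $H'=O(n^3R)$ such that the least solution $X$ of such a system over $\mathfrak F$ is $p$-periodic on each gap, once $H'$ points are removed at each finite end. A representation of $X$ can be computed in polynomial time.*

*Proof.* For a rule $X_i\supseteq\Diamond_IX_j$ with $I$ infinite, the value of $X_i$ is $\emptyset$, $\mathbb Z$ or a half-line. Replace the right-hand side by this constant. The resulting local system has the same least solution: $X$ solves it, and every smaller solution also solves the original system.

Let $H'=(n+1)(2H+2R+2p)$. Split any $H'$ consecutive points of a gap into $n+1$ equal blocks. On one of these blocks, none of the half-lines changes its value. By Lemma 11, this block contains a $p$-stretch of $X$.

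Next, *unfold* the original rules with infinite $I$ into local ones. For $I=[\alpha,\infty)$, use $X_i\supseteq X_j-\alpha$ and $X_i\supseteq X_i-1$. The case $I=(-\infty,\beta]$ is symmetric. For $I=\mathbb Z$, use $X_i\supseteq X_j$ and $X_i\supseteq X_i\pm1$. The unfolded system has the same constants and the same least solution as the original one. Lemma 7 holds for arbitrary operators, so it applies to the stretches found near the ends of each gap. This proves the first claim.

Call the shortened gaps *cores*. Identify two time points if they lie in the same core and are congruent modulo $p$. This leaves polynomially many classes, and each $X_i$ is a union of classes.

Start from empty sets. Whenever a rule of the unfolded system fails at some $t$, add the class of $t$ to its left-hand variable. Only polynomially many $t$ need to be tested, because the windows inside a core repeat with period $p$. The current tuple always stays below $X$. After polynomially many additions it is a solution, and hence equal to $X$. ∎

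We obtain the dichotomy.

**Theorem 13.** *Let $\mathfrak F$ be any set of bounded operators. With binary time stamps and unary numbers in operators, entailment in $\mathcal{TEL}[\mathfrak F]$ is P-complete in combined complexity if $\mathfrak F$ is tame, and PSpace-complete otherwise.*

*Proof.* For tame $\mathfrak F$, Lemmas 1 and 12 give membership in P. Hardness holds already for propositional Horn clauses. For all other sets, Lemma 6 gives PSpace-hardness.

For membership in PSpace, apply Lemma 1 and unfold the system. We look for a solution in which the output variable misses the queried time point. Guess it letter by letter, keeping one window and a binary counter. Cover all time stamps, including that of the query, and a margin of $2^{n(2R+1)}+2R+1$ points on each side. A window repeats within each margin, so a successful guess extends periodically to a solution on $\mathbb Z$. The claim follows by Savitch's theorem. ∎

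The same criterion governs data complexity in temporal Datalog. Consider programs over $\mathbb Z$ with atomic heads, whose bodies apply $\wedge$, operators from $\mathfrak F$ and diamonds with infinite intervals to atoms. Facts are stamped with possibly infinite intervals, with endpoints in binary.

**Corollary 14.** *If $\mathfrak F$ is tame, then fact entailment is in P in data complexity for every such program. Otherwise, it is PSpace-complete for some such program.*

*Proof.* Grounding a fixed program gives a system of polynomial size, so the upper bounds follow as above. The systems in Lemma 6 use a fixed finite set of operators, and unions can be replaced by several rules. For $\cap$ and for each of these operators $f$, take the rule
$$\mathit{Val}(y)\leftarrow\mathit{Rule}_f(y,y_1,\dots,y_k)\wedge f(\mathit{Val}(y_1),\dots,\mathit{Val}(y_k)).$$
A system is then encoded by $\mathit{Rule}_f$ facts that hold at all times, and by $\mathit{Val}$ facts for its constants. ∎

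## 5 Recognizing Tame Operators

### 5.1 Diamonds and Boxes

**Definition 15 (Drift).** The *speed* of a unary bounded operator $f$ is the pair $(l,r)$ with $f([0,\infty))=[-l,\infty)$ and $f((-\infty,0])=(-\infty,r]$. The set $\mathfrak F$ *drifts* if some finite sum of speeds of its unary members, with repetitions allowed, has one positive and one negative component.

Speeds exist by monotonicity and shift invariance. By locality, $f([a,b])=[a-l,b+r]$ for all sufficiently long intervals. The speeds of $\Diamond_{[\alpha,\beta]}$, $\Box_{[\alpha,\beta]}$ and $\Diamond_n^c$ are $(\beta,-\alpha)$, $(\alpha,-\beta)$ and $(0,0)$, respectively.

**Theorem 16.** *A set of bounded operators that drifts is not tame. If $\mathfrak F$ consists of operators $\Diamond_I$, $\Box_I$ with finite $I$, and convex diamonds, and does not drift, then its only clock is $1$.*

*Proof.* Speeds add under composition. So if $\mathfrak F$ drifts, then up to mirroring some composition $g$ has a speed $(l,r)$ with $l<0<r$. On long intervals, $x\cup g(x)$ moves only the right end, by $r$, and $x\cap g(x)$ moves only the left end, by $|l|$. Both move it to the right.

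Applying the first term $|l|$ times and then the second $r$ times shifts every long interval by $r|l|$. Hence $[-L,0]$ and $[0,L]$ lie in $\mathcal L_1$ for large $L$, and so does $\{0\}$. By Lemma 4(c), $\mathfrak F$ is not tame.

For the second claim, by Lemma 4(c) and symmetry it suffices to prove $0\preceq-1$ for $p=1$. Since no single operator drifts, every interval $I$ contains $0$. So each diamond has the form $M\mapsto M+[-l,r]$ with speed $(l,r)$, and each box has the form $\Box_{[-l,r]}$ with speed $(-l,-r)$, where $l,r\ge0$. We distinguish three cases.

*Case 1: no diamond has $r>0$.* Then every set in $\mathcal L_1$ is $\mathbb Z$ or consists of negative numbers.

*Case 2: no box has $l>0$.* We claim that for $M\in\mathcal L_1$ and $t\geq0$, $t\in M$ implies $t-1\in M$. This holds for the generators and is preserved by $\cap$, $\cup$, $\Box_{[0,r]}$ and $\Diamond_n^c$. It is also preserved by diamonds: if a maximal interval of $M+[-l,r]$ begins at $t\ge0$, then one of $M$ begins at $t+l$.

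*Case 3: some diamond has $r>0$ and some box has $l>0$.* If the non-zero speeds of a diamond and a box were not collinear, a positive integer combination of them would have components of opposite signs. So there is $\kappa>0$ with $l=\kappa r$ for all diamonds and boxes in $\mathfrak F$. For $t\ge0$, put
$$N(t)=[-1-\lfloor\kappa(t+1)\rfloor,\;t].$$
These intervals increase with $t$, and $N(t)+[-l,r]=N(t+r)$. We claim that for $M\in\mathcal L_1$ and $t\geq0$, $t\in M$ implies $N(t)\subseteq M$. This holds for the generators and is preserved by $\cap$ and $\cup$. For the other operators we argue as follows.

- Let $t\in u+[-l,r]$ with $u\in M$. If $u\ge0$, then $N(t)\subseteq N(u+r)\subseteq M+[-l,r]$. If $u<0$, then $t+1\le r$, and so $N(t)\subseteq[-1-l,t]\subseteq u+[-l,r]$.
- Let $t\in\Box_{[-l,r]}M$. Then $t+r\in M$, so $N(t)+[-l,r]\subseteq M$.
- Let $t\in\Diamond_n^cM$. Then $M$ contains some $u\ge t$, so $N(t)\subseteq M\subseteq\Diamond_n^cM$.

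In all three cases, every set in $\mathcal L_1$ that contains $0$ also contains $-1$. ∎

**Example 17.** Theorems 13 and 16 classify the operators from the introduction. Every row remains correct if all convex diamonds are added.

| Operators | Speeds | Entailment |
|---|---|---|
| all $\Diamond_I$ with $I$ finite and $0\in I$ | both components $\ge0$ | P-complete |
| all $\Box_I$ with $I$ finite and $0\in I$ | both components $\le0$ | P-complete |
| all $\Diamond_{[-n,n]}$ and $\Box_{[-n,n]}$ | $\pm(n,n)$ | P-complete |
| $\Diamond_{[-8,0]}$ and $\Box_{[0,12]}$ | $(0,8)$, $(0,-12)$ | P-complete |
| $\Diamond_{[-8,0]}$ and $\Box_{[-12,0]}$ | $(0,8)$, $(-12,0)$ | PSpace-complete |
| at least three occurrences in $[-180,0]$ | $(-2,178)$ | PSpace-complete |

For general operators, speeds do not determine the complexity. The set $\{w,\Diamond_{[-1,0]}\}$, with $w$ from Example 2, does not drift. It has the clock $7$ and an operator of radius $1$, however, so it is PSpace-hard by Lemma 6. ∎

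For finite $\mathfrak F$, it makes no difference how the numbers in its members are written. For infinite $\mathfrak F$ it does.

**Proposition 18.** *The set $\{\Diamond_{[-n,n]}\mid n\ge1\}$ is tame, but entailment is PSpace-hard if $n$ is written in binary.*

*Proof.* Tameness follows from Theorem 16. Put $E_m=\{0,2^{m+1}\}$ and $O_m=\{2^m\}$. For $k=m,\dots,2$ and $I_k=[-2^{k-1},2^{k-1}]$, put
$$E_{k-1}=E_k\cup O_k,\qquad O_{k-1}=\Diamond_{I_k}E_k\cap\Diamond_{I_k}O_k .$$
By induction, $E_k$ and $O_k$ are the even and the odd multiples of $2^k$ in $[0,2^{m+1}]$. Thus $E_1$ consists of the multiples of $4$ in this interval. Four shifted copies of the construction can replace Lemma 5 in the hardness proof of Lemma 6, with $q=4$ and $f=\Diamond_{[-1,1]}$. ∎

### 5.2 Decidability

We use the following result of Abdulla et al. (2014, Theorem 5). Two players move on the configurations of a one-counter automaton with zero tests, and each transition also changes a separate integer, the *energy*. Given an initial configuration and an initial energy, it is decidable whether a designated player can keep the energy non-negative forever.

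**Lemma 19.** *Given a finite set $\mathfrak F$ and numbers $p$, $q$ and $d$, the relations $p\to_{\mathsf r}q$ and $0\preceq-d$ are decidable.*

*Proof.* For the first problem, let $\vec M=Q^-$ and $\vec N=Q$, and let $\sim$ be congruence modulo $q$. For the second, let $\vec M=\vec N=(\{-1\},\{-2\},\dots)$, and let $\sim$ be equality.

Call a pair $(t,s)$ *separated* if $t\in T(\vec M)$ and $s\notin T(\vec N)$ for some $p$-term $T$. By intersecting terms, we see that $p\to_{\mathsf r}q$ holds iff $(0,1),\dots,(0,q-1)$ are all separated. In the second problem, $0\preceq-d$ holds iff $(0,-d)$ is not separated.

A pair with $t\sim s$ is never separated. Any other pair is separated by a variable or a constant iff $t<0$ or $t\not\equiv s\pmod p$. Call these pairs *basic*.

Let $R$ bound the radii in $\mathfrak F$. An *attack* consists of $f\in\mathfrak F\cup\{\cap,\cup\}$ and sets $U_j,V_j\subseteq[-R,R]$ with
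$$0\in f(U_1,\dots,U_k),\qquad0\notin f(\mathbb Z\setminus V_1,\dots,\mathbb Z\setminus V_k).$$
Its *replies* at $(t,s)$ are the pairs $(t+u,s+v)$ with $u\in U_j$ and $v\in V_j$ for some $j$.

If every reply is separated by a term $T_{u,v}$, then $(t,s)$ is separated by $f(T_1,\dots,T_k)$, where $T_j=\bigcup_{u\in U_j}\bigcap_{v\in V_j}T_{u,v}$. Conversely, suppose that $f(T_1,\dots,T_k)$ separates $(t,s)$. Let $U_j$ consist of the $u\in[-R,R]$ with $t+u\in T_j(\vec M)$, and let $V_j$ consist of the $v\in[-R,R]$ with $s+v\notin T_j(\vec N)$. This is an attack whose replies are separated by the subterms $T_j$.

Hence $(t,s)$ is separated iff a player who chooses attacks can force a basic pair against a player who chooses replies. This is an energy game with energy $t$. In the first problem, $t-s$ is kept modulo $q$ in the finite control. In the second, $|t-s|$ is kept in the counter, with its sign and its residue modulo $p$ in the control.

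After a reply, $t-s$ is updated first. If $t\sim s$, the game moves to a sink that preserves the energy. If $t\not\equiv s\pmod p$, it moves to a sink that drains the energy. Otherwise $u$ is added to the energy. The same tests are made on the initial pair, and all updates are split into unit steps. The cited theorem now applies. ∎

**Theorem 20.** *It is decidable whether a given finite set of bounded operators is tame.*

*Proof.* We generate the clocks starting from $1$. For each clock $p$ and each direction, run two searches in parallel: one for a term that shows $\{0\}\in\mathcal L_p$, and one for $d>0$ with $0\preceq-d$. Candidate terms can be checked by locality, and candidates $d$ by Lemma 19. By Lemma 4(c), one of the searches succeeds.

If the first succeeds, $\mathfrak F$ is not tame. If the second succeeds, the successors of $p$ in this direction divide $d$, and we find them using Lemma 19. When no new clocks appear, $\mathfrak F$ is tame.

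By Lemma 6, the first search succeeds in some direction for every clock greater than $2R$, where $R\geq1$ bounds the radii. So the procedure terminates. ∎

## 6 Related Work

The closest work is that of Borgwardt et al. (2019; 2022), from which we take the setting, the view of formulas as functions on sets of time points, and the idea of representative time points. Their algorithm for convex diamonds does not rely on unary numbers, and the conference version also treats temporal roles. Theorem 13 therefore does not subsume their results.

Gutiérrez-Basulto et al. (2016) proved tractability for qualitative diamonds on the left-hand side of $\mathcal{EL}$ inclusions. Bourgaux et al. (2025) showed that next-time and previous-time operators together with rigid roles lead to undecidability. Gnatenko and Kontchakov (2026) describe that logic by equations over sets of integers, which is the viewpoint also taken in Lemma 1.

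For propositional Horn LTL, the next-time operator gives PSpace-completeness (Chen and Lin 1993), while the qualitative boxes alone give P-completeness (Artale et al. 2013). Bauland et al. (2009) classify LTL satisfiability by the Boolean connectives and the standard temporal operators allowed. In Theorem 13 the temporal operators themselves are arbitrary, in the way that the relations are arbitrary in the dichotomy of Schaefer (1978). We know of no earlier classification of this kind for metric operators.

Ultimate periodicity of least models goes back to Chomicki and Imieliński (1988), but in general both the period and the initial segment can be exponential. Lemma 12 shows that a bound on the periods that a set of operators can generate already forces a polynomial bound on the irregular segments.

For DatalogMTL, Wałęga et al. (2020a; 2020b) obtain tractable fragments by restricting programs to core, linear or propositional rules, partly together with restrictions on the operators. Corollary 14 allows arbitrary recursion and conjunction. Ryzhikov et al. (2019) classify metric queries by their ranges under the event-based semantics, in which gaps contain no time points. Artale et al. (2025) study how to decide the data complexity of a single temporal Datalog query, whereas Theorem 20 concerns a whole language.

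The speeds in Definition 15 are the edge speeds of one-dimensional monotone cellular automata (Galperin 1976). The game in Lemma 19 is a variant of the usual simulation game.

## 7 Conclusion

We classified all sets of bounded positive operators on the left-hand side of $\mathcal{ELH}_\bot$ inclusions, for KBs without temporal roles and with unary numbers in operators. Entailment over sparse ABoxes is P-complete if the operators have finitely many clocks, and PSpace-complete otherwise. In the tractable case, each gap is described by polynomially many points near its ends and one period in between. This covers operators that do create changes inside gaps, such as effects of limited duration and weekly recurrence.

The classification does not cover operators whose defining formula mixes finite and infinite intervals, the operators *since* and *until*, or temporal roles. Infinite families with binary numbers need a different criterion, by Proposition 18. We have also not determined the complexity of deciding tameness.
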